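\documentclass[10pt,aps,pra,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Var}{Var}
\newcommand{\nb}{\bar n_{\rm B}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathcal E}
\newcommand{\Hs}{\mathcal H}

\begin{document}

\title{Limits of Transmittance-Change Detection during Entanglement-Assisted Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much detection speed an optical link loses by also carrying data. We consider a drop in transmittance from $\eta_0$ to $\eta_1$, with a mean photon-number constraint, unlimited preshared entanglement and no feedback, and we allow all probes and receivers. If the detector is told the codeword, nothing is lost: the same codes approach both the entanglement-assisted capacity and the largest quantum relative entropy (QRE) per mode of any dedicated probe. If it is not told, the same QRE is reached at any given rate below capacity, provided the drop is small enough. Without thermal noise the QRE is infinite, and we find the limit that replaces it. With no false alarms, the optimal miss exponent per photon is $-2\ln[\sqrt{\eta_0\eta_1}+\sqrt{(1-\eta_0)(1-\eta_1)}]$. This is also the optimal Chernoff exponent for two pure-loss channels. A detector that does not know the codeword attains it up to a rate whose ratio to capacity tends to one for small drops, for dim signals, and for bright signals.
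\end{abstract}

\maketitle

\section{Introduction}

A tap on an optical link appears as a sudden drop in transmittance, and the link is exposed until the drop is noticed. On classical data, the cumulative sum (CUSUM) test \cite{Page} notices it after $(1+o(1))\ln\gamma/S$ samples, where $\gamma$ is the mean time to a false alarm and $S$ is the relative entropy between the post- and prechange distributions. No test is faster \cite{Lorden}. For a stream of quantum states, the quantum relative entropy (QRE) takes the place of $S$ \cite{FHC,JGB}.

Gong and Guha \cite{GG}, building on Ref.~\cite{GJGB}, compared several transceivers for this task on the lossy thermal-noise bosonic channel. Their work raises two questions. First, the QRE is infinite without thermal noise, so it does not say how fast detection can then be. Second, a working link carries data, and the receiver does not know the codeword. They showed numerically that entanglement can improve both the rate and the latency, but the optimal trade-off remained unknown.

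Classical versions of this trade-off are studied in Refs.~\cite{Chang,SeoLim}. Quantum results cover Gaussian transceivers \cite{Erdogan}, certain finite-dimensional channels \cite{YaoJafar}, and product encodings over finite alphabets \cite{JCS}. For sensing alone, Ref.~\cite{HLSW} gives computable upper bounds on energy-constrained error exponents. For pure loss, Nair \cite{Nair} found the least output fidelity at a given energy. The fidelity fixes the best error exponent, which governs quantum reading \cite{Pirandola}, only to within a factor of two.

Here we optimize over all transceivers. For pure loss, we show that the fidelity exponent is attained, even with no false alarms. We then show that communication need not slow detection at all. This holds up to capacity if the detector is told the codeword. If it is not told, it holds over a range of rates that extends to capacity as the drop becomes small. We do not determine the trade-off above that range.

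Optimal detection relies on interference between different photon numbers, and even a small decoding error can spoil it. We therefore build codes from representations of a free group. With a small and flagged probability of failure, they let the receiver remove the modulation \emph{exactly} on a prescribed set of noise events.

Section~\ref{sec:limits} gives the limits for sensing alone, and Sec.~\ref{sec:joint} states the results for joint communication and detection. Section~\ref{sec:code} constructs the transceiver. The appendices analyze it.

\section{Sensing limits with and without thermal noise}\label{sec:limits}

The channel $\E_s$, $s=0,1$, is a beam splitter of transmittance $\eta_s$ whose second input is thermal with mean photon number $\nb$. Throughout, $0<\eta_1<\eta_0<1$ and $\lambda=1-\eta_0$. Alice and Bob may preshare any entangled state. There is no feedback, and each transmitted mode has mean photon number at most $\bar n$, where $\bar n>0$. We write $g(x)=(x+1)\ln(x+1)-x\ln x$ and
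\begin{align}
\kappa(a\|u)&=a\ln\frac au-(a+1)\ln\frac{a+1}{u+1},\\
\delta(\eta\|\eta')&=\eta\ln\frac\eta{\eta'}+(1-\eta)\ln\frac{1-\eta}{1-\eta'}
\end{align}
for the relative entropies of thermal states and of bits.

\subsection{Thermal-noise channel}

For $\nb>0$, the best QRE per mode of a dedicated probe is
\begin{equation}
D_\infty=\sup_{\ell,\rho}\frac1\ell D\big(\E_1^{\otimes\ell}(\rho)\,\big\|\,\E_0^{\otimes\ell}(\rho)\big).
\end{equation}
Here $\rho$ has $\ell$ signal modes, with at most $\ell\bar n$ photons in total on average, and an arbitrary idler. Our results do not require the value of $D_\infty$.

This benchmark cannot be replaced by the QRE of the two-mode squeezed vacuum (TMSV). In fact the TMSV is not always the best Gaussian probe, contrary to Conjecture~1 of Ref.~\cite{GG}. Take $\bar n=\nb=\epsilon\to0$. The TMSV outputs are squeezed thermal states with both occupations $m_s\sim(1-\eta_s)\epsilon$ and squeezing $r_s\sim\sqrt{\eta_s\epsilon}$. Their QRE is twice
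\[
\kappa(m_1\|m_0)+(2m_1+1)\sinh^2(r_1-r_0)\ln(1+1/m_0).
\]
A single-mode squeezed vacuum gives this expression once, with $\eta_s$ replaced by $\eta_s^2$. The ratio of its QRE to that of the TMSV tends to $(\sqrt{\eta_0}+\sqrt{\eta_1})^2/2$, which is about $1.7$ for $\eta_0=0.9$ and $\eta_1=0.8$.

\subsection{Pure-loss channel}

For $\nb=0$, a test can have no false alarms at all, and the relevant quantity is its probability of missing the change. Define
\begin{gather}
c=\sqrt{\eta_0\eta_1}+\sqrt{(1-\eta_0)(1-\eta_1)},\\
\mu=-2\ln c,\qquad \zeta=\mu\bar n,\qquad \eta_*=\sqrt{\eta_0\eta_1}/c .
\end{gather}

\begin{theorem}\label{thm:loss}
Let $\nb=0$. Consider all probes, with any number of modes and any idler, whose total mean signal photon number is at most $E$. Let $P_{\rm miss}$ be the least miss probability of a test with no false alarms, and let $P_{\rm err}$ be the least error probability for equal priors. As $E\to\infty$,
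\begin{gather}
e^{-\mu E}\le P_{\rm miss}\le E^{O(1)}e^{-\mu E},\\
\tfrac14e^{-\mu E}\le P_{\rm err}\le\tfrac12P_{\rm miss}.
\end{gather}
The upper bounds need only one signal mode and one idler mode.
\end{theorem}

For $\eta_0=0.9$ and $\eta_1=0.8$ we have $\mu=0.0202$. A coherent state with a Kennedy receiver has exponent $(\sqrt{\eta_0}-\sqrt{\eta_1})^2=0.0029$ per photon.

The probe is $\sum_q\sqrt{p_q}\ket{q,q}$, a Fock state with a faint tail of larger photon numbers. For a large integer $q_0$, put $q_{\max}=\lceil2q_0/\lambda^2\rceil$ and
\begin{equation}\label{eq:tail}
p_q=q_0^{-3}e^{-\mu(\lambda q-q_0)_+},\qquad q_0<q\le q_{\max},
\end{equation}
where $x_+=\max(x,0)$. The remaining probability is placed at $q_0$. For large $q_0$ it exceeds $1/2$, and the mean is at most $q_0+1$. When $j$ photons are lost, the output amplitudes are
\begin{equation}\label{eq:amp}
\varphi_s^j(q)=\Big[p_q\binom qj(1-\eta_s)^j\eta_s^{q-j}\Big]^{1/2}.
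\end{equation}
A loss that is typical after the change is, before the change, far more likely to have come from the tail. This makes the vectors $\varphi_0^j$ and $\varphi_1^j$ almost orthogonal.

\begin{lemma}\label{lem:tail}
Let $q_0\le q\le q_{\max}$ and $0\le j\le q$, and put $\eta=1-j/q$ and $q'=\lfloor j/\lambda\rfloor$. Then either $\varphi_1^j(q)^2\le e^{-\mu q_0}$, or else $\delta(\eta\|\eta_1)\le\mu$, $q_0\le q'\le q_{\max}$, and
\begin{equation}\label{eq:lem1}
\frac{\varphi_0^j(q)^2\varphi_1^j(q)^2}{\varphi_0^j(q')^2}\le q_0^3(q_{\max}+1)\,e^{-\mu q_0-2q\delta(\eta\|\eta_*)}.
\end{equation}
\end{lemma}

\begin{proof}
We use $\varphi_s^j(q)^2\le p_qe^{-q\delta(\eta\|\eta_s)}$ and the identity
\begin{equation}\label{eq:bh}
\delta(\eta\|\eta_0)+\delta(\eta\|\eta_1)=\mu+2\delta(\eta\|\eta_*).
\end{equation}
Suppose the first alternative fails. Then $\delta(\eta\|\eta_1)<\mu$ and $p_q>e^{-\mu q_0}$. Equation~\eqref{eq:bh} gives $\delta(\eta_0\|\eta_1)\ge\mu$, so $\eta<\eta_0$ and $j>\lambda q_0$. Equation~\eqref{eq:tail} gives $j\le q<2q_0/\lambda$. Hence $q_0\le q'\le q_{\max}$.

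Since $j=\lfloor(q'+1)\lambda\rfloor$, it is a most likely value of the binomial law with parameters $(q',\lambda)$. Its probability is therefore at least $1/(q_{\max}+1)$. Also $p_{q'}\ge q_0^{-3}e^{-\mu(q-q_0)}$, because $\lambda q'\le j\le q$. These bounds and Eq.~\eqref{eq:bh} give Eq.~\eqref{eq:lem1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
The lower bounds are the fidelity argument of Ref.~\cite{Nair}. The two beam-splitter isometries satisfy $V_0^\dagger V_1=c^{\hat q}$, where $\hat q$ is the total input photon number. By Uhlmann's theorem and Jensen's inequality, the squared fidelity of the outputs is at least $\langle c^{\hat q}\rangle^2\ge e^{-\mu E}$. The squared fidelity is a lower bound on both $P_{\rm miss}$ and $4P_{\rm err}$.

For the upper bounds take $q_0=\lfloor E\rfloor-1$. The output is a direct sum over $j$ of the unnormalized pure states $\sum_q\varphi_s^j(q)\ket{q-j,q}$. Raise the alarm outside the prechange support. The miss probability is
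\begin{equation}\label{eq:miss}
\sum_j\Big(\sum_q\frac{\varphi_0^j(q)\varphi_1^j(q)}{\|\varphi_0^j\|}\Big)^2 .
\end{equation}
In the two cases of Lemma~\ref{lem:tail}, use $\|\varphi_0^j\|\ge\varphi_0^j(q)$ and $\|\varphi_0^j\|\ge\varphi_0^j(q')$, respectively. Each of the $O(q_0^2)$ inner terms is then at most $q_0^{O(1)}e^{-\mu q_0/2}$.
\end{proof}

Now let the change follow use $\nu$, and let $T$ be the alarm time of any scheme with no false alarms. Treating the first $\nu$ outputs as part of the idler gives
\begin{equation}\label{eq:latency}
\Pr[T-\nu>t]\ge e^{-\zeta t},\qquad \mathbb E[T-\nu]\ge1/\zeta .
\end{equation}
Detection is therefore not instantaneous, although the QRE is infinite.

\section{Joint communication and change detection}\label{sec:joint}

A code sends one of $M$ equally likely messages in $n$ channel uses. Let $\sigma_{s,m}$ be Bob's state, including his share of the entanglement, for message $m$ and channel $\E_s$. Let $\bar\sigma_s$ be its average over $m$. A sequence of codes has rate $R$ if $M\ge e^{nR}$ and the prechange decoding error tends to zero.

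An \emph{informed} detector is told $m$. Its QRE per mode is the average of $D(\sigma_{1,m}\|\sigma_{0,m})/n$. A \emph{blind} detector knows the code but not $m$. Its QRE per mode is $D(\bar\sigma_1\|\bar\sigma_0)/n$. The pair $(R,\Delta)$ is achievable if some sequence of codes of rate $R$ eventually has QRE per mode at least $\Delta$.

A TMSV of mean signal photon number $x$ leaves the channel with signal occupation $y=\eta x+(1-\eta)\nb$. The output is a two-mode squeezed thermal state with thermal occupations
\begin{gather}
u=\tfrac12(w+y-x-1),\qquad v=\tfrac12(w+x-y-1),\nonumber\\
w=\sqrt{(x+y+1)^2-4\eta x(x+1)} .
\end{gather}
We write $u_s(x)$ and $v_s(x)$ when $\eta=\eta_s$. The entanglement-assisted capacity is \cite{EA}
\begin{equation}
C(\eta)=g(x)+g(y)-g(u)-g(v)\quad\text{at }x=\bar n .
\end{equation}
For either detector, every achievable pair lies in the rectangle $R\le C(\eta_0)$, $\Delta\le D_\infty$. The second bound holds because $m$ can be counted as part of the idler.

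\subsection{Thermal-noise channel}

Put $\theta=(1-\eta_1)(\bar n-\nb)$ and
\begin{equation}\label{eq:F}
F(R)=\inf\big[\kappa(a\|u_0(x))+\kappa(b\|v_0(x))\big].
\end{equation}
The infimum is over $a,b\ge0$ and $x\ge\theta_+$ such that $b-a=\theta$ and $g(x)+g(x-\theta)-g(a)-g(b)\le R$.

\begin{theorem}\label{thm:thermal}
Let $\nb>0$.

(a) For an informed detector, every pair with $R<C(\eta_0)$ and $\Delta<D_\infty$ is achievable.

(b) For a blind detector, every pair with $R<C(\eta_1)$ and $\Delta<\min\{D_\infty,F(R)\}$ is achievable.

(c) Fix $\eta_0$, $\bar n$, $\nb$ and $R<C(\eta_0)$. There is $\epsilon>0$ such that, whenever $\eta_0-\eta_1<\epsilon$, a blind detector achieves $(R,\Delta)$ for every $\Delta<D_\infty$.
\end{theorem}

Part (a) determines the informed region. In part (c) the loss in QRE is exactly zero on a whole interval of drops.

The proof, in Appendix~\ref{app:thermal}, gives a binary test on each block. It fires with probability at most $e^{-nΔ}$ before the change and with probability tending to one after it. By the gentle measurement lemma, a prechange block can still be decoded after the test. For a fixed large $n$, CUSUM on these binary outcomes has latency at most $(1+o(1))\ln\gamma/\Delta$.

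\subsection{Pure-loss channel}

For $\nb=0$, we say that a detector \emph{attains $\zeta$ at rate $R$} if some sequence of codes of rate $R$ has tests with no false alarms and average miss probability $e^{-n\zeta+o(n)}$. Repeating a long block with independent messages then gives a latency whose tail exponent is arbitrarily close to the limit in Eq.~\eqref{eq:latency}. Put
\begin{equation}
R_*=\min_{\eta:\ \delta(\eta\|\eta_1)\le\mu}\big[C(\eta)+2\bar n\,\delta(\eta\|\eta_*)\big].
\end{equation}

\begin{theorem}\label{thm:joint}
Let $\nb=0$.

(a) An informed detector attains $\zeta$ at every rate $R<C(\eta_0)$.

(b) A blind detector attains $\zeta$ at every rate $R<R_*$.

(c) There are $K,\bar n_0>0$, depending only on $\eta_0$, such that for $\bar n\le\bar n_0$ a blind detector attains $\zeta$ at every rate $R<C(\eta_0)-K\bar n$.

(d) For every $R<C(\eta_0)$ and $\epsilon>0$ there are a code and a blind test, both independent of $\eta_1$, with rate at least $R$, decoding error at most $\epsilon$ and no false alarms. For all $\eta_1$ close enough to $\eta_0$, their repeated use gives $\sup_\nu\mathbb E[T-\nu]\le(1+\epsilon)/\zeta$.
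\end{theorem}

The proof is in Appendix~\ref{app:loss}. The blind rates approach capacity in three limits.

\textit{Small drops.} As $\eta_1\to\eta_0$, the set in the definition of $R_*$ shrinks to $\{\eta_0\}$, so $R_*\to C(\eta_0)$. By part (d) and Eq.~\eqref{eq:latency}, the optimal mean latency at any rate below capacity is asymptotic to
\begin{equation}
\frac1\zeta\sim\frac{4\eta_0(1-\eta_0)}{\bar n(\eta_0-\eta_1)^2}.
\end{equation}
A Kennedy receiver with an unmodulated probe is slower by the factor $1/(1-\eta_0)$.

\textit{Dim signals.} As $\bar n\to0$, $C(\eta_0)=2\eta_0\bar n\ln(1/\bar n)+O(\bar n)$. Part (c) thus gives up a vanishing fraction of capacity, whatever the size of the drop.

\textit{Bright signals.} As $\bar n\to\infty$, $C(\eta_0)\sim\ln\bar n$ while $C(\eta_0)-R_*$ stays bounded. Indeed $C(\eta)\ge C(\eta_0)-O(1)$ for $\eta\ge\eta_*/2$, and for smaller $\eta$ the second term in $R_*$ grows linearly in $\bar n$.

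For the values $\bar n=5$, $\eta_0=0.9$ and $\eta_1=0.8$ used in Ref.~\cite{GG}, $R_*\approx3.94$ and $C(\eta_0)\approx4.36$ nats. Here $R_*$ exceeds $C(\eta_1)\approx3.82$, so detection can be optimal even when the postchange message cannot be decoded.

\section{Construction of the transceiver}\label{sec:code}

Let $\Hs_q$ be the space of $q$ photons in $n$ modes. Its dimension $d_q=\binom{n+q-1}q$ satisfies
\begin{equation}\label{eq:dim}
(n+q+1)^{-2}e^{ng(q/n)}\le d_q\le e^{ng(q/n)}.
\end{equation}
The group $\mathrm U(n)$ of passive linear optics acts irreducibly on $\Hs_q$ and commutes with $\E_s^{\otimes n}$. We let it act on the idler $I$ by the conjugate representation, and \emph{invariant} refers to this joint action.

Let $\Phi_q$ be the maximally entangled state of $\Hs_q^A\otimes\Hs_q^I$ in the Fock basis. Alice and Bob preshare
\begin{equation}\label{eq:shell}
\Psi=\sum_q\sqrt{p_q}\,\Phi_q
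\end{equation}
and a maximally entangled pair $A'I'$ of dimension $L$. A code is a list of unitaries $U_1,\dots,U_M$ on $II'$ that preserve the photon number of $I$. To send $m$, Alice applies the transpose of $U_m$ to $AA'$ and transmits $A$. As in Ref.~\cite{HDW}, this is equivalent to applying $U_m$ on Bob's side:
\begin{equation}
\sigma_{s,m}=U_m(\sigma_s\otimes1/L)U_m^\dagger,\qquad\sigma_s=\E_s^{\otimes n}(\Psi).
\end{equation}
Every transmitted mode has mean photon number $\sum_qqp_q/n$.

We call $\Hs_r^B\otimes\Hs_q^I$, where $B$ is the channel output, the \emph{cell} $(q,r)$. The next lemma packs $M$ copies of a noise subspace into each cell, with a bound that holds for every vector.

\begin{lemma}\label{lem:pack}
Fix $M$ and finitely many cells. For each cell let $V$ be an isometry into it whose range is nonzero and invariant, and let $t=\dim\ran V/(d_qd_r)$. There is a code such that, in each of these cells, the map
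\[
S(\xi_1,\dots,\xi_M)=\sum_mU_m(V\otimes1)\xi_m
\]
satisfies, for all $\xi$,
\begin{equation}\label{eq:pack}
(1-3\sqrt{Mt})\|\xi\|\le\|S\xi\|\le(1+2\sqrt{Mt})\|\xi\| .
\end{equation}
\end{lemma}

We use a theorem of Haagerup and Thorbj\o rnsen \cite{HT}. The free group $\mathbb F_M$ has a sequence of finite-dimensional unitary representations in which the norm of each element of the group algebra converges to its norm in the regular representation. The corresponding upper bound on the limiting norm also holds with matrix coefficients. This is because the sequence defines a $*$-homomorphism from the reduced $C^*$-algebra into matrix sequences modulo null sequences, and such a map is completely contractive.

\begin{proof}
On $\Hs_q^I$, with $d=d_q$, let $\mathcal F$ be the Fourier matrix and put
\[
Z(z)=\mathrm{diag}(1,z,\dots,z^{d-1}),\qquad f_q(z)=Z(z^d)\,\mathcal F\,Z(z).
\]
This polynomial is unitary for $|z|=1$. For any matrix $X$, the constant Fourier coefficient of $f_q(z)Xf_q(z)^\dagger$ is $(\Tr X/d)\,1$. By Schur's lemma, $\Tr_IVV^\dagger$ is a multiple of the identity on $\Hs_r^B$. Hence the constant coefficient of $f_q(z)VV^\dagger f_q(z)^\dagger$ is $t\cdot1$.

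Let $w_m$ be the image of the $m$th generator in a unitary representation of $\mathbb F_M$ on $I'$. Put $U_m=\bigoplus_qf_q(w_m)$ and $V_m=U_m(V\otimes1)$.

First take the regular representation, and argue as in Ref.~\cite{Powers}. Let $P_m$ project onto the reduced words that begin with a nonzero power of the $m$th generator. These projectors are mutually orthogonal, and $(1-P_m)w_m^k(1-P_m)=0$ for $k\ne0$. Therefore
\[
\|(1-P_m)V_m\|^2=\|(1-P_m)V_mV_m^\dagger(1-P_m)\|=t .
\]
It follows that $\sum_mP_mV_m\xi_m$ has norm between $\sqrt{1-t}\,\|\xi\|$ and $\|\xi\|$. By Cauchy--Schwarz, it differs from $S\xi$ by at most $\sqrt{Mt}\,\|\xi\|$. So Eq.~\eqref{eq:pack} holds with the constants $2$ and $1$ in place of $3$ and $2$.

The operator $S^\dagger S$ is a polynomial in the $w_m^{\pm1}$ with matrix coefficients. Its spectrum lies in $[x,y]$ exactly when $\|S^\dagger S-\frac{x+y}2\|\le\frac{y-x}2$. The theorem quoted above now gives one finite-dimensional representation for which Eq.~\eqref{eq:pack} holds in all the chosen cells.
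\end{proof}

Suppose that $3\sqrt{Mt}\le\epsilon<1$ in some set of cells. Let $Q$ be the sum of the projectors $VV^\dagger$ over that set. In each of these cells, apply $1-\epsilon$ times the pseudoinverse of $S$ and then apply $V$. This defines a contraction $W$, zero on the other cells, with
\begin{equation}\label{eq:W}
WU_m\psi=(1-\epsilon)\ket m\otimes\psi\qquad\text{for }\psi\in\ran Q\otimes I' .
\end{equation}
Bob can implement $W$ as one outcome of a measurement. It returns the message together with the exact unmodulated state. In particular, he decodes reliably if $\epsilon\to0$ and $\Tr\sigma_0Q\to1$.

\section{Conclusion}

We found the optimal exponent for detecting a transmittance drop in a pure-loss channel with no false alarms. We also showed that entanglement-assisted communication is compatible with optimal detection, with or without thermal noise. For an informed detector this holds up to capacity, and for a blind detector it holds in the ranges given in Theorems~\ref{thm:thermal} and \ref{thm:joint}.

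The blind trade-off at a fixed drop and rates near capacity remains open. We have also not bounded the dimension $L$ of the auxiliary entanglement or given an optical circuit for the receiver.

\appendix

\section{Proof of Theorem \ref{thm:thermal}}\label{app:thermal}

\subsection{Symmetrizing the probe}

Fix $\Delta<\Delta'<D_\infty$, with $\Delta'<F(R)$ as well in part (b). Choose an $\ell$-mode probe $\psi$ whose QRE exceeds $\ell\Delta'$. By lower semicontinuity of the QRE, we may truncate its total photon number. We then make its mean exactly $\ell\bar n$ by mixing in a large Fock state with a small probability, flagged in the idler. Finally we purify it.

Take $n/\ell$ copies. The quantum Stein lemma \cite{HP}, applied to a large finite-dimensional compression of the outputs, gives a test that fires with probability at most $e^{-n\Delta'}$ under $\E_0$ and $1-o(1)$ under $\E_1$. Let $p_q$ be the distribution of the total signal photon number. Its mean is $n\bar n$, and $q/n\to\bar n$ in probability. It is supported on $q\le Kn$ for some constant $K>\bar n+\nb+1$.

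We now use the standard covariance argument \cite{LKDW}. Averaging the signal marginal of $\psi^{\otimes n/\ell}$ over $\mathrm U(n)$ gives the signal marginal of the state $\Psi$ in Eq.~\eqref{eq:shell}. By uniqueness of purifications, an isometry on $I$ turns $\Psi$ into a superposition of the rotated probes, with the rotation recorded in a register held by Bob. He can undo that rotation after the channel. Hence there is a test $0\le\Lambda\le1$ on $BI$ with
\begin{equation}\label{eq:test}
\Tr\sigma_0\Lambda\le e^{-n\Delta'},\qquad\Tr\sigma_1\Lambda\to1 .
\end{equation}

\subsection{The noise subspaces}

Fix $R'>R$, with $R'<C(\eta_0)$ in part (a) and $R'<C(\eta_1)$ in part (b). Note that $C(\eta_1)\le C(\eta_0)$, since $\E_1$ is $\E_0$ followed by another thermal-noise channel. Let $M=\lceil e^{nR}\rceil$.

For each $q\le Kn$ put $x=q/n$, and let $\varrho_{s,q}$ be the output of $n$ TMSVs of mean photon number $x$. Conditioning it on $q$ idler photons gives $\E_s^{\otimes n}(\Phi_q)$. This event has probability $d_qe^{-ng(x)}\ge n^{-O(1)}$.

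Let $\Xi_{ab}^{s,q}$ project onto $a$ signal photons and $b$ idler photons in total, counted in the squeezed modes in which $\varrho_{s,q}$ is thermal. This projector is invariant, has rank $d_ad_b$, and commutes with $\varrho_{s,q}$. By Eq.~\eqref{eq:dim},
\begin{equation}\label{eq:ld}
\Tr\varrho_{s,q}\Xi_{ab}^{s,q}\le e^{-n[\kappa(a/n\|u_s(x))+\kappa(b/n\|v_s(x))]}.
\end{equation}
Two-mode squeezing conserves the photon-number difference, so $\Xi_{ab}^{s,q}$ meets the cell $(q,r)$ only if $b-a=q-r$.

Consider the cells with $q\le Kn$ and $r\le2Kn$, and let $\Pi_{qr}$ be their projectors. Call a pair $(a,b)$ with $b-a=q-r$ \emph{good} if $d_ad_b\le e^{-nR'}d_qd_r$, and \emph{bad} otherwise. By Eq.~\eqref{eq:dim}, each cell has $O(n)$ good pairs. Let $Q_{qr}$ project onto the span of the ranges of $\Pi_{qr}\Xi_{ab}^{s,q}$, over $s=0,1$ and all good pairs. This space is invariant and has $t=O(n)e^{-nR'}$. Lemma~\ref{lem:pack} therefore gives a code for which Eq.~\eqref{eq:W} holds with $Q=\sum Q_{qr}$ and $\epsilon\to0$.

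For good pairs, $(\Pi_{qr}-Q_{qr})\Xi_{ab}^{s,q}=0$. Consequently
\begin{equation}\label{eq:bad}
\Tr\sigma_s(\Pi_{qr}-Q_{qr})\le p_q\,n^{O(1)}\sum_{(a,b)\text{ bad}}\Tr\varrho_{s,q}\Xi_{ab}^{s,q}.
\end{equation}
For $q/n$ near $\bar n$, Eq.~\eqref{eq:ld} shows that $(a/n,b/n)$ is near $(u_s(\bar n),v_s(\bar n))$ except with exponentially small probability. Such pairs are good if $R'<C(\eta_s)$. In that case $\Tr\sigma_sQ\to1$. The same estimate shows that, under $\sigma_1$, the quantity $(q-r)/n$ tends to $\theta$ in probability.

In particular the code is reliable before the change. An informed detector undoes $U_m$ and applies $\Lambda$. A test that fires with probabilities $P_0$ and $P_1$ under the two hypotheses certifies a QRE of at least $P_1\ln(1/P_0)-\ln2$. Equation~\eqref{eq:test} now proves part (a).

\subsection{The blind test}

Let $\Pi$ project onto $|(q-r)/n-\theta|\le\epsilon'$. It commutes with $Q$ and $U_m$, and by phase covariance also with $\sigma_s$. We claim that, if $R'-R$ and $\epsilon'$ are small enough, then for large $n$
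\begin{equation}\label{eq:out}
\Tr\sigma_0\Pi(1-Q)\le e^{-n\Delta'}.
\end{equation}
Use Eqs.~\eqref{eq:bad} and \eqref{eq:ld}. Pairs with $a/n$ above a large constant contribute $e^{-n(\Delta'+1)}$ at most, and only polynomially many terms remain. By Eq.~\eqref{eq:dim}, a bad pair satisfies
\[
g(q/n)+g(r/n)-g(a/n)-g(b/n)\le R'+o(1).
\]
As $n\to\infty$, $R'\downarrow R$ and $\epsilon'\downarrow0$, every limit point of $(q/n,a/n,b/n)$ is thus feasible in Eq.~\eqref{eq:F}. The objective there is lower semicontinuous and $F(R)>\Delta'$, so compactness gives Eq.~\eqref{eq:out}.

The blind test applies $\Pi$, then $W$, then $\Lambda$, and fires if all three succeed. Let $\phi_s$ purify $\sigma_s\otimes1/L$. For message $m$, the firing probability is $\|\Lambda^{1/2}WU_m\Pi\phi_s\|^2$. Split $\Pi\phi_s$ into $Q\Pi\phi_s$ and the remainder. Equation~\eqref{eq:W} gives
\begin{multline}
\big|\,\|\Lambda^{1/2}WU_m\Pi\phi_s\|-(1-\epsilon)\|\Lambda^{1/2}\Pi\phi_s\|\,\big|\\
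\le2\|(1-Q)\Pi\phi_s\| .
\end{multline}
For $s=0$ we have $\Pi\sigma_0\Pi\le\sigma_0$, so Eqs.~\eqref{eq:test} and \eqref{eq:out} bound the firing probability by $9e^{-n\Delta'}$. For $s=1$ it tends to one. This proves part (b).

\subsection{Small drops}

Fix $R<C(\eta_0)$ and let $\eta_1\to\eta_0$. Eventually $R<C(\eta_1)$. Part (c) follows from part (b) once we show that $F(R)$ stays bounded away from zero and that $D_\infty\to0$.

Suppose that the objective in Eq.~\eqref{eq:F} tends to zero along a sequence of feasible points. We have $v_0-u_0=\lambda(x-\nb)$ and $u_0(v_0+1)=\lambda\nb(x+1)$, which imply $u_0\le\nb$. So $a$ is bounded, then $b$, and then $v_0(x)$ and $x$. At a limit point, $a=u_0(x)$ and $b=v_0(x)$, and the condition $b-a=\theta$ forces $x=\bar n$. The remaining constraint reads $C(\eta_0)\le R$, a contradiction.

To bound $D_\infty$, write $\E_s$ as pure loss of transmittance $\eta_s/G_s$ followed by a quantum-limited amplifier of gain $G_s=1+(1-\eta_s)\nb$. With output mode $\hat b$ and environment modes $\hat e$ and $\hat f$, the dilation $V_s$ maps $e^{z\hat a^\dagger}\ket0$ to
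\[
G_s^{-1/2}\exp\big(\alpha_sz\hat b^\dagger+\beta_sz\hat e^\dagger+\omega_s\hat b^\dagger\hat f^\dagger\big)\ket0 ,
\]
where $\alpha_s=\sqrt{\eta_s}/G_s$, $\beta_s^2=1-\eta_s/G_s$ and $\omega_s^2=1-1/G_s$.

On $n$ modes, let $N_e$ and $N_f$ be the total photon numbers of the two environments. Let $P$ project onto $N_e,N_f\le K'n$, where $K'=8(\nb+1)(\bar n+1)$. Put $\chi=(\alpha_1-\alpha_0)/(\beta_0\omega_0)$ and
\[
X=P\Big(\frac{G_0}{G_1}\Big)^{n/2}\Big(\frac{\beta_1}{\beta_0}\Big)^{N_e}\Big(\frac{\omega_1}{\omega_0}\Big)^{N_f}e^{\chi\sum_i\hat e_i\hat f_i}.
\]
The operator $\sum_i\hat e_i^\dagger\hat f_i^\dagger$ has norm at most $k+n$ on the subspace $N_e,N_f\le k$. For $|\chi|<1$, summing the exponential series gives
\[
\|Pe^{\chi\sum_i\hat e_i\hat f_i}\|\le(1-|\chi|)^{-(K'+1)n}.
\]
Hence $\|X\|\le e^{nO(\eta_0-\eta_1)}$. On the vectors displayed above, $e^{\chi\hat e\hat f}$ replaces $\alpha_0$ by $\alpha_1$. Therefore $PV_1^{\otimes n}=XV_0^{\otimes n}$.

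By Markov's inequality, $P$ has probability at least $3/4$ in the state $V_1^{\otimes n}\Psi$. Since $X$ acts only on the environment,
\[
\sqrt{\Tr\sigma_1\Lambda}\le\|X\|\sqrt{\Tr\sigma_0\Lambda}+\tfrac12 .
\]
Equation~\eqref{eq:test} then forces $\Delta'\le O(\eta_0-\eta_1)$, with a constant that does not depend on the probe. As $\Delta'<D_\infty$ was arbitrary, $D_\infty\to0$. \qed

\section{Proof of Theorem \ref{thm:joint}}\label{app:loss}

\subsection{Parts (a) and (b)}

Let $K_J$ be the Kraus operator that removes $J_i$ photons from mode $i$, and let $j=\sum_iJ_i$. The vectors $K_J\Phi_q$ are orthogonal, because $J$ is the difference between the idler and signal patterns. Their norms depend on $J$ only through $j$, because
\[
\sum_{x_1+\dots+x_n=q}\ \prod_i\binom{x_i}{J_i}=\binom{q+n-1}{j+n-1}.
\]
So there are isometries $V_{qj}$ from $\mathbb C^{d_j}$ into the cell $(q,q-j)$, independent of $s$, such that under $\E_s$
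\begin{equation}\label{eq:kraus}
K_J\Psi=d_j^{-1/2}\sum_q\varphi_s^j(q)V_{qj}\ket J .
\end{equation}
Their ranges are invariant, by covariance of the channel.

Take $p_q$ from Eq.~\eqref{eq:tail} with $q_0=\lfloor n\bar n\rfloor-1$. Apply Lemma~\ref{lem:pack} to all the $V_{qj}$, with $M=\lceil e^{nR}\rceil$, and call the resulting maps $S_{qj}$. The function $g(x)+g(\eta x)-g((1-\eta)x)$ increases with $x$. With $\eta=1-j/q$, Eq.~\eqref{eq:dim} therefore gives, uniformly,
\begin{equation}\label{eq:t}
t_{qj}=\frac{d_j}{d_qd_{q-j}}\le e^{-nC(\eta)+o(n)}.
\end{equation}
Before the change, $\eta\to\eta_0$ in probability, so Eq.~\eqref{eq:W} decodes reliably when $R<C(\eta_0)$.

In every case below, the alarm is raised outside the prechange support. This test has no false alarms and does not disturb a prechange block. An informed detector first undoes $U_m$. By Eq.~\eqref{eq:kraus}, its miss probability is exactly Eq.~\eqref{eq:miss}. This proves part (a).

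For part (b), note that $R_*\le C(\eta_*)<C(\eta_0)$, since $\eta_*$ is feasible by Eq.~\eqref{eq:bh}. Fix $j$, which Bob can measure, and put
\[
Y_s=\sum_q\varphi_s^j(q)S_{qj}.
\]
The summands have orthogonal ranges, and the part of $\bar\sigma_s$ with $j$ lost photons is $Y_sY_s^\dagger/(Md_jL)$. Write $\|Y\|_*^2=\Tr Y^\dagger Y/(Md_jL)$, so that $\|S_{qj}\|_*=1$. If $\Pi_j$ projects onto $\ran Y_0$, the blind miss probability is
\begin{equation}\label{eq:blind}
\sum_j\|\Pi_jY_1\|_*^2\le\sum_j\Big(\sum_q\varphi_1^j(q)\|\Pi_jS_{qj}\|_*\Big)^2 .
\end{equation}

In the first case of Lemma~\ref{lem:tail}, the inner term is at most $e^{-\mu q_0/2}$. In the second case, $1-j/q'=\eta_0+O(1/n)$, so $Mt_{q'j}\to0$. Equation~\eqref{eq:pack} then gives $Y_0^\dagger Y_0\ge\frac12\varphi_0^j(q')^2$. We have $\Pi_j=Y_0(Y_0^\dagger Y_0)^{-1}Y_0^\dagger$ and $Y_0^\dagger S_{qj}=\varphi_0^j(q)S_{qj}^\dagger S_{qj}$. Hence
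\[
\|\Pi_jS_{qj}\|_*^2\le\frac{2\varphi_0^j(q)^2}{\varphi_0^j(q')^2}\|S_{qj}\|^2\le\frac{16\,\varphi_0^j(q)^2}{\varphi_0^j(q')^2}(1+Mt_{qj}).
\]
By Eqs.~\eqref{eq:lem1} and \eqref{eq:t}, the square of the inner term in Eq.~\eqref{eq:blind} is at most
\[
e^{-n\zeta+o(n)}\Big(1+e^{n[R-C(\eta)-2\bar n\delta(\eta\|\eta_*)]}\Big).
\]
Here $\delta(\eta\|\eta_1)\le\mu$, so the last factor is at most $2$ when $R<R_*$. There are $O(n^2)$ terms, which proves part (b).

\subsection{Part (c)}

We use a different code, based on quantum secret sharing \cite{CGL}. It separates the message from the interference, so that Bob can detect without decoding.

Choose a prime $h$ between $\lambda^2/(6\bar n)$ and $\lambda^2/(3\bar n)$. For large $q_0$, use $H=\lceil(q_0+1)/(\bar nh)\rceil$ frames of $h$ modes each. Then $n=Hh$, $q_0/n\to\bar n$, and $q_{\max}\le H\le7q_0/\lambda^2$. One photon in a frame encodes an $h$-level system, which we call a share.

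Put $k=\lfloor(1-2/\ln h)H\rfloor$. There is a linear code over $\mathbb Z_h$, of length $2H$ and dimension $H$, such that both it and its dual have distance greater than $k$. Indeed, for a random code the expected number of nonzero words of weight at most $k$ is at most $4^Hh^{k-H}\le(4/e^2)^H$, and the same holds for its dual. Let $\Omega$ be the uniform superposition of its words. Any $k$ of the $2H$ shares are maximally mixed in $\Omega$. The same is true in $\Omega_m$, the image of $\Omega$ under a generalized Pauli operator assigned to message $m$.

The first $H$ shares are single photons. For a set $\mathcal A\subseteq\{1,\dots,H\}$, place photon $i$ in Alice's $i$th frame if $i\in\mathcal A$, and in Bob's memory otherwise. Of the other $H$ shares, Bob holds $k-H+q_0$ and Alice keeps the rest. This number is nonnegative once $\bar n$ is below a threshold depending only on $\eta_0$. The preshared state is the superposition of these arrangements of $\Omega$, with amplitudes
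\[
\Big[p_{|\mathcal A|}\Big/\binom H{|\mathcal A|}\Big]^{1/2}
\]
and $p_q$ from Eq.~\eqref{eq:tail}.

Since $|\mathcal A|\ge q_0$, Bob holds at most $k$ shares in every arrangement. By uniqueness of purifications, a unitary on Alice's shares turns $\Omega$ exactly into $\Omega_m$. She applies it controlled on $\mathcal A$, which is the occupation pattern of her frames, and transmits the frames. Each mode has mean photon number at most $(q_0+1)/(Hh)\le\bar n$.

Bob measures the set $J$ of photons that are neither in the received frames nor in his memory. Put $j=|J|$. His state is then the product of a marginal of $\Omega_m$ and a pure state of the photon locations, proportional to
\[
\sum_{\mathcal A\supseteq J}\Big[\frac{p_{|\mathcal A|}}{\binom H{|\mathcal A|}}(1-\eta_s)^j\eta_s^{|\mathcal A|-j}\Big]^{1/2}\ket{\mathcal A}.
\]
This vector does not depend on $m$. The inner product of its versions for $s$ and $s'$ is $\langle\varphi_s^j,\varphi_{s'}^j\rangle/\binom Hj$. Testing the locations alone therefore has no false alarms and the miss probability in Eq.~\eqref{eq:miss}, which is $e^{-n\zeta+o(n)}$.

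It remains to decode. Bob holds $k+q_0-j$ shares, and their state has rank at most $h^{2H-(k+q_0-j)}$. Averaged over a uniformly random Pauli operator, its support projector is at most $t\cdot1$, where $t=h^{-2(k+q_0-j-H)}$. A random Pauli codebook with the square-root measurement then has average error at most $4Mt$ \cite{HN}. Before the change, $j/q_0\to\lambda$ in probability. Thus every rate below
\[
2\eta_0\bar n\ln h-28\bar n/\lambda^2=2\eta_0\bar n\ln(1/\bar n)-O(\bar n)
\]
is reliable. This equals $C(\eta_0)-O(\bar n)$, with a constant depending only on $\eta_0$.

\subsection{Part (d)}

Return to the codes of Lemma~\ref{lem:pack}. Let $q_0=\lfloor n\bar n\rfloor$, and let $p_q$ be uniform on the integers in $[q_0-q_0^{3/4},q_0]$. Call $j$ \emph{central} if $j/\lambda$ lies in this interval, at distance at least $q_0^{2/3}$ from both ends. Before the change, $j$ is central with probability tending to one. For central $j$, we have $Mt_{qj}\to0$ uniformly in $q$. So the code is reliable, and each such $S_{qj}$ is bounded below by $1-o(1)$.

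For a unit vector $\xi$ and any $\xi'$, it follows that
\begin{align*}
\|Y_1\xi-Y_0\xi'\|&\ge(1-o(1))\,\|\varphi_1^j\otimes\xi-\varphi_0^j\otimes\xi'\|\\
&\ge(1-o(1))\operatorname{dist}(\varphi_1^j,\mathbb C\varphi_0^j),
\end{align*}
uniformly in $\eta_1$. For fixed $n$ and $\eta_1\to\eta_0$, Eq.~\eqref{eq:amp} gives
\[
\operatorname{dist}(\varphi_1^j,\mathbb C\varphi_0^j)^2\sim\|\varphi_0^j\|^2\,\Var(q\mid j)\,\frac{(\eta_0-\eta_1)^2}{4\eta_0^2}.
\]
Here $\|\varphi_0^j\|^2$ is the prechange probability of $j$.The conditional law of $q$ is proportional to $\binom qj\eta_0^q$ on the interval. Without the truncation it is negative binomial, with mean $(j+\eta_0)/\lambda$ and variance $(j+1)\eta_0/\lambda^2$. For central $j$, the truncation lies at least of order $q_0^{1/6}$ standard deviations from the mean. Hence $\Var(q\mid j)=(1+o(1))q_0\eta_0/\lambda$.

Sum over central $j$ and use $\mu\sim(\eta_0-\eta_1)^2/(4\eta_0\lambda)$. The probability $P_{\rm det}$ that a postchange block raises the alarm satisfies
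\[
\liminf_{\eta_1\to\eta_0}\frac{P_{\rm det}}{n\zeta}\ge1-o(1)\qquad(n\to\infty).
\]
At most one block straddles the change, so $\mathbb E[T-\nu]\le n+n/P_{\rm det}$. Fixing $n$ large and then taking $\eta_1$ close to $\eta_0$ proves part (d). \qed

\end{document}
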